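\documentclass[amssymb,amsmath,nofootinbib]{revtex4}

\usepackage{amsthm}
\usepackage{clrscode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Capacity of a Reconfigurable Power Grid:\\
{\it Optimal Use of Ancillary Lines with Many Consumers per Generator}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider all radially operated distribution grids with $M$ identical generators, $DM$ consumers and at most $RM$ ancillary lines. Demands are independent, identically distributed and bounded, and they can be neither split nor shed. Losses, voltage constraints and line limits are ignored. We ask for the least generator capacity $c^*$ at which some grid avoids every overload with probability tending to one as $M\to\infty$. Let the demand have mean $\bar x$ and peak $b$, and put $\kappa=b/\bar x$. We prove that $c^*\ge D\max\{\bar x,\ b/(1+R-R/\kappa)\}$ for every $D$ and $R$. This bound is exact to within $3b$ once $D$ exceeds a constant that depends only on the demand distribution. Thus, to leading order in $D$, $\kappa$ ancillary lines per generator are necessary and sufficient to build for the mean demand instead of the peak. For rational $R>\kappa$, and demands with a bounded density apart from a possible atom at zero, we show that the optimal reserve $c^*-D\bar x$ has exact order $D^{1-R}$ as $D\to\infty$. The lower bounds hold for every topology. The upper bounds are attained by grids with polynomial-time switching algorithms.
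\end{abstract}

\maketitle

\section{Introduction}

A distribution grid is built with loops and operated without them. Its lines carry switches, and the closed lines form a forest in which each consumer is fed by exactly one source. The lines left open are the redundancy of the grid. If there are none, every generator must be sized for the peak demand of all its consumers, because in a large system some generator will see them all near the peak at once. With unlimited redundancy one may hope to build only for the mean demand. The question for a planner is how much generation can be saved with a given number of ancillary lines.

Zdeborov\'a, Decelle and Chertkov \cite{ZDC} proposed to treat this question in the manner of Shannon's theory of communication \cite{Sha}. They took $M$ generators with $D$ consumers each, and asked whether $O(M)$ well-placed ancillary lines can drive the probability of overload to zero as $M\to\infty$, and what the limits of this failure-free regime are. They analyzed one random ensemble of grids by the cavity method and found that redundancy does enlarge the regime; see also \cite{ZBC}. A coding theorem requires two further things: a bound that holds for every design, and a design that meets the bound. We supply both, for large $D$.

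We keep the physical idealization of \cite{ZDC}. Power is a commodity that flows over trees without loss, demands are independent and bounded, and no load may be shed. We drop the restriction that each line joins a consumer directly to a generator. Consumers may be connected in series, as they are on an actual feeder, and the network may be any graph. This freedom is essential. Direct lines alone save a fixed fraction of the generation only if there are of order $D$ ancillary lines per generator, whereas a bounded number suffices in general.

The answer has two regimes, separated by the ratio $\kappa$ of peak to mean demand. Below $R=\kappa$ ancillary lines per generator, the number of consumers that a generator can support grows linearly with $R$. We determine the required capacity to within the peak demand of three consumers. Above $R=\kappa$ the capacity exceeds the mean load only by a bounded reserve. For demands with a bounded density and rational $R>\kappa$, this reserve has order $D^{1-R}$. It is therefore much smaller than the demand of a single consumer, although consumers are indivisible and the demand of $D$ of them fluctuates by order $\sqrt D$.

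The two lower bounds correspond to the two kinds of unsatisfiability observed in \cite{ZDC}: a local contradiction among messages, and a negative entropy. We show that each can be turned into a proof valid on an arbitrary graph, with no assumption on its loops or degrees. The first bound is met by a cycle with random chords. The second is met by a chain of layers, in which small groups of generators are filled almost exactly and the errors are passed forward.

Section~\ref{sec:model} defines the model, states the two theorems and discusses related work. The message passing bound is proved in Section~\ref{sec:MP} and the entropy bound in Section~\ref{sec:count}. Section~\ref{sec:control} constructs the grids and their control algorithms. Section~\ref{sec:summary} lists what remains open.

\section{Grid model}
\label{sec:model}

Let $D\ge1$ be an integer and $R\ge0$ a real number. A \emph{grid} is a multigraph whose nodes are $M$ generators, $N=DM$ consumers and any number of junctions, which have no demand. Its edges are called lines, and every connected component contains a generator. A \emph{configuration} is a spanning forest with exactly one generator in each tree. Every configuration leaves the same number of lines open, namely
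\be
r=\#\{\text{lines}\}-\#\{\text{consumers}\}-\#\{\text{junctions}\}.
\ee
This is the number of ancillary lines. A \emph{$(D,R)$-grid} is a grid with $r\le RM$. The grids of \cite{ZDC} with parameters $D,R$ are examples.

The grid is fixed before the demands are known. The demands $x_1,\dots,x_N$ are independent, with a common non-degenerate law $\mu$ of bounded support in $[0,\infty)$. We write $b$ for the largest point of the support, $\bar x$ for the mean, and $\kappa=b/\bar x>1$. The grid is SAT at capacity $c$ if there is a configuration in which every tree has total demand at most $c$. Define
\be
c^*(D,R)=\inf\{c:\ \text{there are $(D,R)$-grids with }\Prob(\text{SAT at capacity }c)\to1\text{ as }M\to\infty\}
\ee
and
\be
\gamma(R)=\max\left\{\bar x,\ \frac{b}{1+R-R/\kappa}\right\}.
\ee
The function $\gamma$ decreases from $b$ at $R=0$ to $\bar x$ at $R=\kappa$, and is constant afterwards. A probability is called exponentially small if it is at most $\eu^{-aM}$ for all large $M$, where $a>0$ may depend on $\mu,D,R,c$ but not on the grid.

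\begin{theorem}\label{thm:cap}
Let $\mu$ be any law as above.
\begin{itemize}
\item[(a)] For all $D$, $R$ and $c<D\gamma(R)$, every $(D,R)$-grid is SAT at capacity $c$ with exponentially small probability.
\item[(b)] There is $D_0=D_0(\mu)$ such that, for all $D\ge D_0$ and $R\ge0$, some $(D,R)$-grids are SAT at capacity $D\gamma(R)+3b$ with probability tending to one.
\end{itemize}
In particular $D\gamma(R)\le c^*(D,R)\le D\gamma(R)+3b$ for $D\ge D_0$.
\end{theorem}

For $R>\kappa$ the next question is the size of the reserve $c^*-D\bar x$. Here we assume that
\be
\mu=\epsilon\,\delta_0+(1-\epsilon)\nu,\qquad 0\le\epsilon<1,\qquad \nu\text{ has a bounded density}. \label{smooth}
\ee

\begin{theorem}\label{thm:res}
Assume (\ref{smooth}).
\begin{itemize}
\item[(a)] For every real $R>1$ there is $A_-=A_-(\mu,R)>0$ such that, for all $D$, every $(D,R)$-grid is SAT at capacity $D\bar x+A_-D^{1-R}$ with exponentially small probability.
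\item[(b)] For every rational $R>\kappa$ there are $A_+$ and $D_1$, depending only on $\mu$ and $R$, such that for $D\ge D_1$ some $(D,R)$-grids are SAT at capacity $D\bar x+A_+D^{1-R}$ except with exponentially small probability.
\end{itemize}
\end{theorem}

Since $c^*$ is nonincreasing in $R$, under (\ref{smooth}) the reserve is $D^{1-R+o(1)}$ for every real $R>\kappa$. In part (b) of both theorems the grids have no junctions, and the configuration is found with a number of arithmetic operations polynomial in $M$ and $D$, for fixed $\mu$ and $R$.

The flat-box law of \cite{ZDC} satisfies (\ref{smooth}). With width $\Delta$ and $\epsilon=0$ it has $\kappa=1+\Delta/(2\bar x)\le2$, so three ancillary lines per generator always give a reserve of order $D^{-2}$. Compare this with grids in which every line joins a consumer to a generator. There at least $(D-R)M$ consumers have only one line, so some generator has at least $D-R$ consumers that cannot be moved. Such grids need $c\ge(D-R)b$ to be failure-free, and at fixed $R$ their reserve has order $D$.

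Choosing the best configuration of a \emph{given} network is the reconfiguration problem of power engineering \cite{BW}. Its algorithms and complexity are studied in \cite{PL,GKMN,WBHK}, and random demands are treated in \cite{HZ}. The feasibility question above is known as partitioning a graph of supply and demand. On a tree it is solved by a surplus and deficit recursion of Ito, Zhou and Nishizeki \cite{IZN}, which is the starting point of Section~\ref{sec:MP}.

The closest results on network \emph{design} concern process flexibility \cite{JG}. There, sparse expanders and random regular graphs are known to pool capacity almost as well as the complete graph \cite{CZZ,TX,LNWX}. In those models links are direct, and the demand of a node can be divided among its suppliers. Indivisible random loads are the subject of number partitioning \cite{KKLO,BCP}, from which we take the principle that precision is paid for with the entropy of the available choices. We are not aware of an earlier determination of the capacity, or of the order of the reserve, over all radial networks.

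\section{Message Passing Bound}
\label{sec:MP}

This section proves Theorem~\ref{thm:cap}(a). We may delete self-loops and junctions of degree one, and suppress junctions of degree two. This changes neither the possible assignments of consumers nor the bound on $r$. Afterwards junctions have degree at least three, so the grid has at most $3(D+R)M$ lines.

Fix an integer $k\ge0$. A set of consumers is an \emph{obstruction} if in every configuration some generator feeds more than $k$ of its members.

\begin{lemma}\label{lem:MP}
For all $k\ge0$ and integers $T\ge1$ there is $K$ with the following property. Let $W$ be a set of consumers that meets every obstruction of size at most $K$. Consider a component with $E$ lines, $m$ generators, $r$ ancillary lines and $n$ consumers outside $W$. Then
\be
n\le km+4kE/T\quad\text{if the component is a tree},\qquad
n\le kr+4kE/T\quad\text{otherwise}. \label{MPbound}
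\ee
\end{lemma}

\begin{proof}
Let $w_u=1$ if $u$ is a consumer outside $W$, and $w_u=0$ otherwise. Let $s_u=1$ if $u$ is a generator or has degree greater than $T$, and $s_u=0$ otherwise. Write $z^\pm=\max(\pm z,0)$. On each directed line define integer messages by $f^0_{u\to v}=k$ and
\be
f^{t+1}_{u\to v}=P^t_{u\to v}-\sum_{v'\ne v}(f^t_{v'\to u})^--w_u,\qquad
P^t_{u\to v}=\begin{cases}k,& s_u=1,\\ \max_{v'\ne v}(f^t_{v'\to u})^+,& s_u=0.\end{cases}
\label{msg}
\ee
Here $v'\neq v$ runs over the other lines at $u$, parallel lines being distinguished, and an empty maximum is zero. All messages are at most $k$.

\emph{Messages bound actual flows.} A \emph{test} consists of a set $A$ of consumers outside $W$ and a configuration in which no generator feeds more than $k$ members of $A$. Send one unit to each member of $A$ from its generator, and let $\phi_{u\to v}=-\phi_{v\to u}$ be the resulting flow. At each node, the outflow plus the consumption is at most $k$. At a node that is not a generator, flow is conserved and at most one line carries inflow. Hence
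\be
\phi_{u\to v}\le P-\sum_{v'\ne v}(\phi_{v'\to u})^--\mathbf 1\{u\in A\} \label{flow}
\ee
holds with $P=k$ at every node. It also holds with $P=\max_{v'\ne v}(\phi_{v'\to u})^+$ if $u$ is not a generator.

Put $K_0=0$, $K_{t+1}=1+(T+k+1)K_t$ and $K=K_T$. By assumption, every set of at most $K$ consumers outside $W$ belongs to a test. We claim that for $t\le T$ each message $f^t_{u\to v}$ has a \emph{witness}: a set of at most $K_t$ consumers outside $W$ such that $\phi_{u\to v}\le f^t_{u\to v}$ in every test whose set contains it.

For $t=0$ take the empty set. Suppose that the claim holds for some $t<T$. At most $k$ of the messages $f^t$ entering $u$ are negative, since a test containing the witnesses of $k+1$ of them would have outflow greater than $k$ at $u$. Testing the witnesses of all the negative ones gives
\be
\sum_{v}(f^t_{v\to u})^-\le k. \label{neg}
\ee
As the witness of $f^{t+1}_{u\to v}$, take the union of the witnesses of all incoming messages if $s_u=0$, and of the negative ones if $s_u=1$. Add $u$ itself if $w_u=1$. Comparing (\ref{flow}) with (\ref{msg}) proves the claim. Since $\phi\ge-k$, it follows that $f^T\ge-k$.

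\emph{A balance at each node.} If the component contains a cycle, its core is what remains after repeatedly deleting leaves. If it is a tree, its core is empty and we choose a generator as the root. Give each core line the weight $\theta=1/2$ in both directions. Give every other line the weight $1$ towards the core or root, and $0$ in the opposite direction. Let $d_u$ be the degree of $u$ within the core. For $t<T$ we claim that
\be
\sum_v\theta_{u\to v}f^{t+1}_{u\to v}-\sum_v\theta_{v\to u}f^t_{v\to u}
\le ks_u-w_u+\frac k2(d_u-2)\,\mathbf 1\{u\text{ in the core}\}. \label{node}
\ee
At a root this follows from (\ref{neg}). At any other node outside the core it follows from (\ref{msg}), because a maximum of positive parts is at most their sum.

At a core node of core degree $d\ge2$, let $a_1\ge\dots\ge a_d$ be the messages entering along core lines, and let $g_j$ be the other incoming messages. Let $P_i$ be the first term of (\ref{msg}) for the $i$th core line. Twice the left side of (\ref{node}) equals
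\[
\sum_iP_i-\sum_ia_i^+-2\sum_jg_j^+-(d-2)\Big(\sum_ia_i^-+\sum_jg_j^-\Big)-d\,w_u .
\]
If $s_u=1$, then $\sum_iP_i=2k+(d-2)k$. If $s_u=0$, then $P_1\le\sum_{i\ge2}a_i^++\sum_jg_j^+$, $P_2\le a_1^++\sum_jg_j^+$, and the other $P_i$ are at most $k$. In both cases (\ref{node}) follows.

Now sum (\ref{node}) over the nodes of the component and average over $0\le t<T$. The left side telescopes to $T^{-1}\sum\theta\,(f^T-f^0)\ge-2kE/T$. On the right side, $\sum_us_u\le m+2E/T$. If there is a core, then $\sum(d_u-2)/2$ over the core is the number of lines minus the number of nodes of the component, which is $r-m$. This gives (\ref{MPbound}).
\end{proof}

For components with $r=m$ the lemma allows, to leading order, no more consumers than the separated grid does. This is the general reason for the observation in \cite{ZDC} that its ensemble gains nothing at $R=1$.

\begin{proof}[Proof of Theorem~\ref{thm:cap}(a)]
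If $c<D\bar x$, apply Hoeffding's inequality to the total demand. Otherwise $c(1+R-R/\kappa)<Db$. Put $k=\lfloor c/b\rfloor$. A demand exceeds $c/(k+1)$ with some probability $\pi>0$. If all members of an obstruction have such demands, the grid is not SAT.

Fix a large $T$ and take $K$ from Lemma~\ref{lem:MP}. Choose a maximal family of disjoint obstructions of size at most $K$. If it has at least $M/(KT)$ members, then $\Prob(\text{SAT})\le(1-\pi^K)^{M/(KT)}$ and we are done. Otherwise its union $W$ has at most $M/T$ elements and satisfies the hypothesis of the lemma.

Let $M'$ and $N'$ count the generators and consumers in the components that contain a cycle. If $\bar xN'>cM'+M/T$, Hoeffding's inequality again finishes the proof. In the remaining case we have
\[
N-N'\le\frac cb(M-M')+O(M/T),\qquad N'\le\frac cbRM+O(M/T),\qquad \frac cbM'\ge\frac{N'}{\kappa}-O(M/T),
\]
with constants independent of $T$ and of the grid. Therefore
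\[
DM\le\frac cbM+\Big(1-\frac1\kappa\Big)N'+O(M/T)\le\frac cb\Big(1+R-\frac R\kappa\Big)M+O(M/T),
\]
which is false for large $T$.
\end{proof}

\section{Entropy Bound}
\label{sec:count}

This section proves Theorem~\ref{thm:res}(a). Write $c=D\bar x+\delta$. Let $\cal E$ be the event that the total demand is at least $M(D\bar x-\delta)$; its complement has exponentially small probability. On $\cal E$ the unused capacities in a valid configuration add up to at most $2M\delta$. With
\[
\psi_c(y)=\eu^{-(c-y)/\delta}\,\mathbf 1\{y\le c\},
\]
an assignment of consumers with generator loads $y_\alpha$ therefore satisfies
\be
\mathbf 1\{\text{it is valid and $\cal E$ holds}\}\le\eu^{2M}\prod_\alpha\psi_c(y_\alpha). \label{tilt}
\ee

Let $B$ bound the density of $\nu$, and let $U=\sum_{j\ge0}\nu^{*j}$. Apart from its unit atom at zero, $U$ has a density, which at $y$ is at most $BU([y-b,y])\le BU([0,b])<\infty$. Also $\sum_n\mu^{*n}=U/(1-\epsilon)$ and $\eu^{-c/\delta}\le\delta/\bar x$. Hence there is $C_1=C_1(\mu)$ with
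\be
\sum_{n\ge0}\int\psi_{c'}\,d\mu^{*n}\le C_1\delta\qquad\text{for all }c'\ge c. \label{renewal}
\ee

We next classify the configurations. Identify all generators to one root, so that configurations become spanning trees. Repeatedly remove leaves other than the root. Cut what remains into \emph{threads}, which are maximal paths whose interior nodes have degree two and differ from the root. If $v$ non-root nodes have degree at least three, there are $v+r$ threads and $2(v+r)\ge3v$. So there are at most $3r$ threads. The $r$ open lines of a configuration lie on $r$ different threads, and we call this set of threads its \emph{pattern} $Q$. There are at most $8^{RM}$ patterns.

Fix $Q$. It determines which generator feeds each end of each thread $e\in Q$. It thus defines a multigraph $H_Q$ with $r$ edges on the $M$ generators. Let $\ell_e$ be the number of consumers that lie in the interior of $e$ or hang from it, and order them along $e$. The first $j_e$ of them go to one end and the rest to the other end, for some $0\le j_e\le\ell_e$. The generator of every other consumer is determined by $Q$. Let $p_Q$ be the probability that $\cal E$ holds and some configuration with pattern $Q$ is valid. We bound $p_Q$ in two ways, in terms of the number $K$ of components of $H_Q$.

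First, choose a spanning forest of $H_Q$. At most $(R-1)M+K$ edges lie outside it. Since $\ell_e+1\le D\eu^{\ell_e/D}$ and $\sum_e\ell_e\le DM$, there are at most $\eu^MD^{(R-1)M+K}$ choices of $j_e$ on these edges. Once they are fixed, different choices on the forest give different vectors $(n_\alpha)$, where $n_\alpha$ is the number of consumers fed by $\alpha$. For each choice the loads are independent, with laws $\mu^{*n_\alpha}$. Summing the expectation of (\ref{tilt}) over all vectors $(n_\alpha)$ and using (\ref{renewal}), we get
\be
p_Q\le\eu^{3M}D^{(R-1)M+K}(C_1\delta)^M. \label{b1}
\ee

Second, the set of consumers fed by a component of $H_Q$ does not depend on the $j_e$. If the component has $m$ generators, this set must have demand at most $mc$. Apply (\ref{tilt}) to the $K$ components in place of the generators, and use (\ref{renewal}) with $c'=mc$. This gives
\be
p_Q\le\eu^{2M}(C_1\delta)^K. \label{b2}
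\ee

Take $C_1\delta=aD^{1-R}$ with $a\le1$. The two bounds are then at most $\eu^{3M}a^MD^K$ and $\eu^{2M}D^{-(R-1)K}$. Their geometric mean with weights $1-1/R$ and $1/R$ does not involve $K$ or $D$. Therefore
\[
\Prob(\text{SAT and }{\cal E})\le\big(8^R\,\eu^3\,a^{1-1/R}\big)^M .
\]
This is exponentially small if $a=a(R)$ is small enough. Theorem~\ref{thm:res}(a) follows with $A_-=a/C_1$. \qed

\section{Control Algorithms}
\label{sec:control}

The constructions below start from a multigraph $H$ on the generators. Each edge $e$ is replaced by a \emph{feeder}, which is a path through $\ell_e$ consumers with $\ell_e+1$ lines. A configuration opens one line on each feeder, so $r$ is the number of edges of $H$. We write $X_e$ for the total demand on $e$. For a set $S$ of generators, $E(S)$ is the set of edges inside $S$, and $\partial S$ is the set of edges leaving it. A \emph{plan} divides each $X_e$ into two nonnegative \emph{shares}, one for each end, without regard to indivisibility.

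\subsection{Cycle with chords}
\label{sec:cycle}

We first prove Theorem~\ref{thm:cap}(b), using a variant of the cycle plus random matching of \cite{BC}. Put $\rho=\kappa-1$ and $j=\lfloor\rho m\rfloor$. Arrange $m$ generators in a cycle, and give the $i$th one $\lfloor2ji/m\rfloor-\lfloor2j(i-1)/m\rfloor$ chord ends. Pair the $2j$ ends uniformly at random. The resulting $H$ has $\lfloor\kappa m\rfloor$ edges, and its degrees are at most $d=\lceil2\rho\rceil+2$.

\begin{lemma}\label{lem:cycle}
There are $\xi,a_0>0$, depending only on $\kappa$, such that with probability tending to one:
\begin{itemize}
\item[(i)] $|E(S)|\le\kappa|S|-\xi\min(|S|,m-|S|)$ for every $S$;
\item[(ii)] $|E(S)|\le|S|$ for every connected $S$ with $|S|\le a_0\log m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let a proper subset $S$ of size $s$ consist of $t$ arcs, and let $t'$ chords leave it. It holds $u$ chord ends, where $|u-2js/m|\le t$. Hence $|E(S)|=s-t+(u-t')/2\le\kappa s-(t+t')/2$. The numbers $t$ and $t'$ are the same for the complement of $S$. So it suffices to exclude $t,t'\le\beta s$ when $s\le m/2$, for a small constant $\beta$, and to put $\xi=\beta/2$.

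At most $(\eu m/\beta s)^{2\beta s}$ sets of size $s$ have $t\le\beta s$. For each there are at most $(\eu u/\beta s)^{\beta s}$ choices of the ends paired outside. The other $v\ge\rho s$ ends are paired among themselves with probability at most $(v/2j)^{v/2}\le(3s/2m)^{\rho s/2}$. For small $\beta$ the product of these three factors is at most $(3s/2m)^{\rho s/4}$. Its sum over $1\le s\le m/2$ tends to zero.

(ii) Choose $a_0$ so that a ball of radius $a_0\log m$ has $O(m^{1/5})$ vertices. Explore such a ball, exposing its chords one at a time. Each chord lands within distance $2a_0\log m$, along the cycle, of an explored vertex with probability $O(m^{-4/5}\log m)$. Two independent cycles in the ball require two such landings. This has probability $O(m^{-6/5}\log^2m)$, and there are only $m$ balls.
\end{proof}

Fix such an $H$, put $\ell$ consumers on each feeder, and let $\bar X=\ell\bar x$. Note that $\kappa\bar X=\ell b$: the mean load of a generator equals the peak demand of one feeder.

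\begin{lemma}\label{lem:plan}
If $\ell\ge\ell_0(\mu)$, this grid is SAT at capacity $(\ell+2)b$ with probability tending to one.
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, there is a plan with all loads at most $(\ell+1)b$ provided that $\sum_{E(S)}X_e\le(\ell+1)bs$ for every connected set $S$, where $s=|S|$. For $s\le a_0\log m$ this follows from Lemma~\ref{lem:cycle}(ii), whatever the demands. For larger $s$, by Lemma~\ref{lem:cycle}(i), it is enough that
\be
\sum_{e\in E(S)}(X_e-\bar X)\le bs+\xi\bar X\min(s,m-s). \label{hall}
\ee
Call $e$ bad if $|X_e-\bar X|>\xi\bar X/(2d)$. Feeders are bad independently, each with probability at most $2\eu^{-a\ell}$ for some $a=a(\mu)>0$.

If $s\le m/2$, a violation of (\ref{hall}) requires at least $\xi s/(2\kappa)$ bad feeders in $E(S)$. There are at most $m(\eu d)^s$ connected sets of size $s$, and at most $2^{ds}$ subsets of $E(S)$. So a violation has probability at most $m(C\eu^{-a'\ell})^s$, where $C$ and $a'>0$ depend only on $\mu$. For large $\ell$ the sum over $s>a_0\log m$ tends to zero.

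For $s>m/2$ we use two events whose probability tends to one when $\ell$ is large. The first is that $\sum_e(X_e-\bar X)\le bm/4$, and the second is that at most $bm/(4\bar X)$ feeders are bad. At most $d(m-s)$ feeders lie outside $E(S)$. Removing them from the sum increases it by at most $\xi\bar X(m-s)/2+bm/4$, which proves (\ref{hall}).

We round the plan by the method of Lenstra, Shmoys and Tardos \cite{LST}. Give each end of a feeder its share as an initial segment, so that at most one consumer per feeder is split. If the feeders with a split consumer contain a cycle of $H$, shift load around it until one of these consumers is no longer split. This leaves the generator loads unchanged. When these feeders form a forest, root it and give each split consumer to the end farther from the root. No load increases by more than $b$.
\end{proof}

To finish the proof of Theorem~\ref{thm:cap}(b) we may assume $R\le\kappa$. Put $\ell=\lfloor D\gamma(R)/b\rfloor+1\ge D/\kappa$. Use the grid above on $m=\lfloor RM/\kappa\rfloor$ generators, and give each remaining generator $\ell$ consumers of its own. There are at most $RM$ ancillary lines. There is room for $\ell(1+R-R/\kappa)M-O(\ell)$ consumers, which exceeds $DM$ for large $M$, and omitting the surplus only lowers the loads. Finally, $(\ell+2)b\le D\gamma(R)+3b$. \qed

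\subsection{Chain of layers}
\label{sec:layers}

The rest of this section proves Theorem~\ref{thm:res}(b). Rounding as above wastes capacity of order $b$ at each generator. To do better, we give each group of $q$ generators the exclusive control of $Rq$ feeders. The groups are arranged in a long chain with spare capacity at its end, as in spatially coupled codes and constraint problems \cite{KRU,HMU}.

Choose $q\ge3$ so that $h=(R-1)q$ is an integer, $h\ge\max(3,R)$, and
\be
(1+2/q)\,\kappa<R-1/q. \label{qchoice}
\ee
The \emph{wheel} $\Gamma$ has a cycle on the vertices $1,\dots,q$, called the rim, and a center. Vertex $i$ is joined to the center by $\lfloor ih/q\rfloor-\lfloor(i-1)h/q\rfloor$ spokes. So $\Gamma$ has $p=q+h=Rq$ edges. For a set $F$ of edges, let $\rk F$ be the size of a largest forest in $F$. Then
\be
|F|\le R\,\rk F\qquad\text{for every }F, \label{dense}
\ee
that is, $\Gamma$ is uniformly dense \cite{CGHL}. It suffices to check this for connected $F$. A path in the rim satisfies it, and the whole rim does because $h\ge R$. Suppose that $F$ touches the center. A proper arc of $j$ rim vertices carries $j-1$ rim edges and fewer than $j(R-1)+1$ spokes, so it contributes fewer than $Rj$ edges. If $F$ touches all rim vertices, then $|F|\le Rq$. This proves (\ref{dense}).

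Let $L=\lfloor a_1D^R\rfloor$, where $a_1>0$ is chosen in Section~\ref{sec:sweep}, and let $n=\lfloor M/(qL+1)\rfloor$. Each of the layers $1,\dots,L$ consists of $n$ disjoint rims, and vertex $q$ of each rim is called a \emph{hub}. Layer $L+1$ consists of $n$ \emph{spare} generators, which are also called hubs. Leftover generators stay isolated. For each $t\le L$ and each of the $h$ spokes, join its $n$ copies in layer $t$ to the $n$ hubs of layer $t+1$ by an independent uniform bijection. This defines $H$. The feeders \emph{of layer $t$} are its rim edges and its outgoing spokes.

There are $pLn\le RM$ feeders. Spread the consumers as evenly as possible over the layers, and over the feeders in each layer. Put
\be
\bar X=\frac{N\bar x}{pLn},\qquad c_0=R\bar X .
\ee
For large $D$ and $M$, each feeder has between $D/R-1$ and $2D$ consumers, and
\be
D\bar x\le c_0\le D\bar x\Big(1+\frac2{qL}\Big)=D\bar x+O(D^{1-R}). \label{c0}
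\ee
We will keep every load at most $c_0$.

The \emph{nominal fractions} $\theta_{e,v}$ in which a feeder $e$ is divided between its ends $v$ are as follows. A spoke gives $1/(3qh)$ to the hub in the next layer. For $0\le i<q$, with $0$ identified with $q$, the rim edge from $i$ to $i+1$ gives to $i$ the fraction
\[
\frac1{3q}+\Big(\frac{ih}q-\Big\lfloor\frac{ih}q\Big\rfloor\Big)+\frac1{3qh}\Big\lfloor\frac{ih}q\Big\rfloor .
\]
The other end always gets the remainder. All fractions are at least $1/(3qh)$. The fractions at a generator add up to $R$, with two exceptions: the sum is $R-1/(3q)$ at the hubs of layer $1$, and $1/(3q)$ at the spares.

\begin{lemma}\label{lem:layers}
Put $\alpha=(2^{h+1}\eu(L+1))^{-q}$. There is $C_2=C_2(q,h)$ such that, with probability tending to one as $n\to\infty$, the following hold.
\begin{itemize}
\item[(i)] $|E(S)|\le(1+2/q)|S|$ whenever $|S|\le\alpha n$.
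\item[(ii)] Given numbers $z_v\in[-Z,Z]$ on a layer $t\le L$, the shares on the feeders of that layer can be changed by at most $C_2Z$ so that each $v$ loses $z_v$ and each hub of layer $t+1$ gains $\sum_vz_v/n$. Nonnegativity of shares is disregarded here.
\end{itemize}
\end{lemma}

\begin{proof}
Contract each rim to a node. The probability that some $s$ nodes span more than $(1+1/q)s$ spokes is at most
\[
\big(\eu(L+1)n/s\big)^s\,2^{hs}\,(s/n)^{(1+1/q)s}.
\]
The sum over $1\le s\le\alpha n$ tends to zero. A set $S$ that meets $s$ of the contracted nodes contains at most $|S|-s+|S|/q$ rim edges. This proves (i).

The contracted rims of layer $t$ and the hubs of layer $t+1$ are joined by $h\ge3$ random perfect matchings. There is $\xi'=\xi'(h)>0$ such that, with probability tending to one, every set of $s\le n$ nodes of such a graph has at least $\xi's$ outgoing edges \cite{AL}. The prescribed changes at these nodes add up to zero and are at most $qZ$ in absolute value. By max-flow min-cut they are realized by a flow of at most $qZ/\xi'$ on each spoke. The remaining discrepancies add up to zero on each rim, and they are removed along the rim. This proves (ii).
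\end{proof}

From now on $H$ is a fixed graph with these two properties.

\subsection{Filling one rim}
\label{sec:fill}

Consider one rim with its $p$ feeders. Orient them, with the spokes pointing away from the rim, and let $y_e$ be the share of the tail of $e$. The loads of the $q$ generators are a constant vector plus $Ay$, where $A$ is the incidence matrix of $\Gamma$ without the row of the center. This matrix is totally unimodular, and the columns in $F$ have rank $\rk F$. A share can be realized by opening a line exactly when it is a \emph{cut value}, that is, a partial sum of the demands along $e$.

Fix a small $\eta>0$, and suppose that a plan has shares $\eta D\le y^0_e\le X_e-\eta D$. Its \emph{waste} $s^*$ is the least $s$ for which there are cut values $y_e$ with
\be
|y_e-y^0_e|\le\eta D\ \text{ for all }e,\qquad A(y-y^0)\in[-s,0]^q. \label{fill}
\ee
It can be found by trying $O(D^p)$ possibilities.

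For large $D$ the waste is always at most $C_0=2pb$. Indeed, shift $y^0$ along a spanning tree so that each load falls by $pb$. Then round each coordinate to a cut value at distance at most $b$.

Typically the waste is far smaller. The difficulty is that the plan will depend on the totals $X_e$, so we need randomness that remains after the totals are known.

\begin{lemma}\label{lem:fill}
There are $a,C_3>0$, depending only on $\mu,\Gamma,\eta$, such that the following holds for large $D$. On an enlarged probability space, each feeder has a random \emph{record} that determines $X_e$. Different feeders, with their records, are independent. A record is \emph{regular} with probability at least $1-\eu^{-aD}$. Given regular records for the $p$ feeders of a rim, and any fixed $y^0$ as above,
\[
\E[s^*\mid\text{records}]\le C_3D^{1-R}.
\]
\end{lemma}

\begin{proof}
\emph{Geometry.} For a set $F$ of edges of $\Gamma$ put $k(F)=q-\rk F^c$. Applying (\ref{dense}) to $F^c$ gives
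\be
|F|\ge R\,k(F). \label{strength}
\ee
In particular $k(F)=0$ for a single edge, so $\Gamma$ has no bridge. Hence there is a vector $\zeta$ with $A\zeta=0$ and $|\zeta_e|\ge1$ for all $e$.

Let $J=\lceil R\rceil\ge2$, and choose $0<\tau\le1/2$ with $(3J\|\zeta\|_\infty+1)\tau\le\eta$. For $s\le C_0$ and $1\le j\le J$, let
\[
{\cal P}_j=\{y:\ \|y-y^0-3j\tau D\zeta\|_\infty\le\tau D,\ \ A(y-y^0)\in[-s,0]^q\}.
\]
Every point of ${\cal P}_j$ satisfies (\ref{fill}). In each coordinate, the projections of different ${\cal P}_j$ are at least $\tau D$ apart.

The vector $Ay$, together with the coordinates outside a spanning tree, is a system of coordinates with unit Jacobian. Therefore
\be
\operatorname{vol}{\cal P}_j\ge a_2\,s^qD^{p-q} \label{vol}
\ee
for large $D$, where $a_2=a_2(\Gamma,\tau)>0$. Now fix the coordinates in $F$. Given all other coordinates, those in a largest forest of $F^c$ range over volume at most $s^{\rk F^c}$. So the section of ${\cal P}_j$ has volume at most
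\be
s^{\rk F^c}D^{|F^c|-\rk F^c}=s^qD^{p-q}\,(D/s)^{k(F)}D^{-|F|}. \label{section}
\ee
Put $\beta=a_2/(2p)$. By (\ref{section}) for single edges, forbidding a set of measure $\beta D$ in each coordinate removes at most half of the volume guaranteed by (\ref{vol}).

\emph{Records.} We use a splitting in the manner of Nummelin \cite{Num}. Let $f_j$ be the density of $\nu^{*j}$, and let $\underline f_j(v)=\inf_{|u|\le b}f_j(v+u)$. For a law with bounded density and finite variance, the densities of the standardized sums converge uniformly to the Gaussian density \cite{Pet}. Hence $\int\underline f_j\to1$. Take $(V,V')$ with sub-probability density $\underline f_j(v)\underline f_{j'}(v')$, and an independent $U$ uniform on $[0,b]$. Then $(V+U,V'-U)$ has density at most $f_j\otimes f_{j'}$.

By conditioning on the numbers of nonzero terms, two independent sums of $g$ demands can therefore be generated as follows. With a probability that tends to one as $g\to\infty$, the pair is \emph{active} and equals $(V+U,V'-U)$, where $U$ is uniform on $[0,b]$ and independent of $(V,V')$. Otherwise it is drawn from the remaining part of its law. The individual demands are then drawn conditionally on the sums.

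Divide each feeder into blocks of $g+g^2+g$ consecutive consumers, with a bounded remainder. In each block, generate the first $g$ and the last $g$ demands in this way. The record lists the active blocks, their values $V,V'$ and their $g^2$ middle demands, and all demands outside active blocks. It determines the total of every block. Given the record, the variables $U$ are independent and uniform.

In an active block, the $g^2+1$ cut values next to the middle consumers are $z_0+U\le\dots\le z_{g^2}+U$. The $z_i$ are determined by the record, and consecutive ones differ by at most $b$. Pick one of these cut values uniformly at random and call it $Y$. Given the records, the points $Y$ are independent. Each is supported on its interval $[z_0,z_{g^2}+b]$, where its density lies between $1/((g^2+1)b)$ and $1/b$. These intervals have bounded length, and on a given feeder they do not overlap.

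Call the record regular if the intervals cover $[0,X_e]$ except for a set of measure at most $\beta D$. Active blocks leave at most $2gb$ uncovered each, and at most $4Db/g$ in all. Choose $g$ large, and apply Hoeffding's inequality to the number of inactive blocks. Then the record is regular with probability at least $1-\eu^{-aD}$.

\emph{Moments.} Condition on regular records. Let $Z_j$ count the ways of choosing one point $Y$ on each feeder so that the resulting vector lies in ${\cal P}_j$. We estimate it as one counts solutions of a linear system in a random set \cite{RR}. By (\ref{vol}) and the choice of $\beta$, there is $a_3>0$ with
\[
\E Z_j\ge a_3s^qD^{p-q}.
\]
Two choices with no common point are independent. For choices that share their points exactly on $F\ne\emptyset$, use (\ref{section}) and the fact that the densities on a feeder add up to at most $1/b$. For $D^{1-R}\le s\le C_0$ this gives
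\[
\Prob(Z_j=0)\le\frac{\operatorname{Var}Z_j}{(\E Z_j)^2}\le C\sum_{F\ne\emptyset}(D/s)^{k(F)}D^{-|F|}\le C'\Big(\frac{D^{1-R}}s+\frac1D\Big).
\]
In the last step, a term with $k(F)=0$ is at most $1/D$. Any other term is at most $(D^{1-R}/s)^{k(F)}$, by (\ref{strength}).

For large $D$ the counts $Z_1,\dots,Z_J$ depend on disjoint sets of blocks, so they are independent. If one of them is positive, then $s^*\le s$. Hence
\[
\E s^*\le D^{1-R}+\int_{D^{1-R}}^{C_0}\Big[C'\Big(\frac{D^{1-R}}s+\frac1D\Big)\Big]^J ds\le C_3D^{1-R}. \qedhere
\]
\end{proof}

\subsection{Sweep}
\label{sec:sweep}

The degrees of $H$ are at most $d=2h+2$, and $\bar X\ge D\bar x/R$. By (\ref{qchoice}) we can choose $\sigma>0$, and then $\eta>0$, so that for large $D$
\begin{align}
&\bar X-\eta D\ge3qh\,\sigma D, &&(1+2/q)(\kappa\bar X+b)+d\sigma D<(R-1/q)(\bar X-\eta D), \label{par1}\\
&\big(C_2(R+h+3)+1\big)\eta\le\sigma, &&(h+3)\eta D\le2\bar X/(3q). \label{par2}
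\end{align}
Take $C_3$ from Lemma~\ref{lem:fill}, and set $a_1=\eta/(4qC_3)$ in the definition of $L$. None of these constants depends on $L$.

A feeder is now called \emph{bad} if $|X_e-\bar X|>\eta D$. The algorithm is as follows; it reports failure if a step cannot be carried out.

\begin{codebox}
\Procname{$\proc{Sweep}$}
\li Replace every demand on a bad feeder by $b$. Give each hub of layer $1$ a fictitious load $\bar X/(3q)$.
\li Divide each feeder in its nominal fractions, and spread the excess of the bad feeders by a maximum flow.
\li \For $t=1,\dots,L$
\li \Do Bring every planned load in layer $t$ to $c_0$, using Lemma~\ref{lem:layers}(ii).
\li For each rim of layer $t$, open the lines that attain its waste in (\ref{fill}).
\End
\end{codebox}

Line 1 only increases loads, so it suffices to treat the modified instance. From here on $X_e$ is the modified total, and $\bar X-\eta D\le X_e\le\kappa\bar X+b$ for all $e$.

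A feeder is bad, or has an irregular record, with probability exponentially small in $D$, while $L$ is polynomial in $D$. So there is $a'>0$ such that, for large $D$, the following hold except with exponentially small probability:
\begin{itemize}
\item[(G1)] at most $n\eu^{-a'D}$ feeders are bad or irregular;
\item[(G2)] for each $t\le L$, the true demand on the feeders of layers $1,\dots,t$ is within $n$ of $ptn\bar X$.
\end{itemize}
Both events are determined by the records, and we assume them.

\emph{Spreading the excess.} Write $X_e=X'_e+X''_e$, where $X'_e=\min(X_e,\bar X+\eta D)$. The excess $X''_e$ vanishes unless $e$ is bad. Put $B_v=\sum_e\theta_{e,v}X'_e$. We set up a flow problem. Generator $v$ supplies $\sum_e\theta_{e,v}X''_e$. It can absorb $b_v$, where $b_v=(R-1/q)\bar X$ for a spare and $b_v=\eta D$ otherwise. It can send at most $\theta_{e,v}X_e-\sigma D$ along $e$, which is nonnegative by (\ref{par1}).

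If the supplies cannot all be absorbed, the supply of some set $S$ exceeds what $S$ can absorb and send out. After adding $\sum_{v\in S}B_v$ to both sides, this reads
\be
\sum_{e\in E(S)}X_e+\sigma D\,|\partial S|>\sum_{v\in S}(B_v+b_v)\ge(R-1/q)(\bar X-\eta D)\,|S|. \label{cut}
\ee
The supply of $S$ also exceeds $\eta D|S|$. By (G1) this gives $|S|=O(n\eu^{-a'D})$, so $|S|\le\alpha n$ for large $D$. Then (\ref{cut}) contradicts Lemma~\ref{lem:layers}(i) and (\ref{par1}).

Line 2 therefore succeeds. It gives a plan in which every share is at least $\sigma D$, and the shares of $v$ add up to a value in $[B_v,B_v+b_v]$. Let $\lambda_v$ be the planned load, including the fictitious part. For large $D$,
\be
|\lambda_v-c_0|\le(R+1)\eta D\ \text{ in layers }1,\dots,L,\qquad
\Big|\sum_{v\text{ in layers }1,\dots,t}(\lambda_v-c_0)\Big|\le\eta Dn\ \text{ for }t\le L. \label{lambda}
\ee
To see the second bound, note that the sum has three parts. The first is $\sum(X'_e-\bar X)$ over the feeders of these layers, which is at most $2n$ in absolute value by (G1) and (G2). The second corrects for the fractions given to the hubs of layer $t+1$, and is at most $\eta Dn/(3q)$ in absolute value. The third is the absorbed excess, which is at most $n$ by (G1).

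\emph{Passing the errors forward.} At the start of step $t$, let $z_v$ be the planned load of $v$ in layer $t$ minus $c_0$, and put $\omega_t=\sum_vz_v/n$. Let $W_t$ be the capacity left unused in layers $1,\dots,t-1$, measured from $c_0$. We show by induction that step $t$ can be carried out, with $|\omega_t|\le2\eta D$, as long as $W_t\le\eta Dn$.

Earlier steps have only moved load within layers $1,\dots,t$. Hence
\[
n\omega_t=W_t+\sum_{v\text{ in layers }1,\dots,t}(\lambda_v-c_0),
\]
and (\ref{lambda}) gives $|\omega_t|\le2\eta D$. In layer $t$ only the hubs have been affected so far. Each received $\omega_{t-1}$ in line 4, and its load changed by at most $h\eta D$ in line 5. Therefore $|z_v|\le(R+h+3)\eta D$.

The shares on the feeders of layer $t$ have not changed since line 2. By Lemma~\ref{lem:layers}(ii) and (\ref{par2}), they are still at least $\eta D$ after line 4. So line 5 applies. It leaves the generators of a rim with final loads in $[c_0-s^*,c_0]$.

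\emph{Total waste.} The plan used in line 5 of step $t$ is a function of the feeder totals and of the demands in earlier layers. Condition on all records and on those demands. The wastes of the $n$ rims are then independent and at most $C_0$. By Lemma~\ref{lem:fill}, a rim with no bad or irregular feeder has mean waste at most $C_3D^{1-R}$. By Hoeffding's inequality the wastes of these rims add up to at most $2C_3D^{1-R}n$, except with exponentially small probability.

The number $L$ of steps does not depend on $M$. So, except with exponentially small probability, at every step
\[
W_t\le q\big(2C_3D^{1-R}Ln+C_0n\eu^{-a'D}\big)\le\eta Dn ,
\]
and the sweep reaches the end of the chain.

It remains to check the spares. By (\ref{par2}), the final load of a spare is at most
\[
\frac{\bar X+\eta D}{3q}+\Big(R-\frac1q\Big)\bar X+(h+2)\eta D\le c_0 .
\]
Thus no load exceeds $c_0$, and Theorem~\ref{thm:res}(b) follows from (\ref{c0}). The algorithm computes $L+1$ maximum flows and makes $Ln$ searches of size $O(D^p)$. \qed

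\section{Summary and Path Forward}
\label{sec:summary}

For independent, identically distributed, bounded demands and large $D$, we have determined the least generator capacity that permits failure-free operation with $R$ ancillary lines per generator, up to an additive $3b$. The ratio $\kappa$ of peak to mean demand is a critical redundancy. Below it the optimal reserve is proportional to $D$. Above it, under (\ref{smooth}), the reserve is $D^{1-R+o(1)}$, so each further line per generator divides it by about $D$.

The two limits have different causes. The threshold $\kappa$ comes from rare local clusters of peak demand. Indeed, Sections~\ref{sec:layers}--\ref{sec:sweep} use $R>\kappa$, rather than $R>1$, only to spread the excess of the bad feeders. The exponent $R-1$ comes from counting: of the $RM$ positions of open switches, about $M$ are fixed by the balance of load, and each of the others offers of order $D$ choices.

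Several questions remain.
\begin{itemize}
\item[A.] The lower bounds hold for every $D$, but the constructions need large $D$, and we have not made $D_0$ and $D_1$ explicit. The best designs for the values $D=3,4$ simulated in \cite{ZDC} are not determined here, nor is the exact threshold of that random ensemble.

\item[B.] We do not know whether $D^{R-1}(c^*-D\bar x)$ converges for $R>\kappa$. At $R=\kappa$, under (\ref{smooth}), our results only place the reserve between $A_-D^{1-\kappa}$ and $3b$.

\item[C.] Both algorithms compute global flows. It would be useful to know the least reserve attainable when generators exchange messages only with their neighbors, for a bounded number of rounds.

\item[D.] Adding voltage constraints, line limits or geography can only shrink the set of valid configurations or grids, so the lower bounds remain true. The constructions, however, use expanders and long feeders. The cost of these restrictions, and of correlations between demands, is open.
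\end{itemize}

\begin{thebibliography}{99}

\bibitem{ZDC} L. Zdeborov\'a, A. Decelle, and M. Chertkov, \emph{Message passing for optimization and control of power grid: model of distribution system with redundancy}, Phys. Rev. E {\bf 80}, 046112 (2009); arXiv:0904.0477.

\bibitem{Sha} C. E. Shannon, \emph{A mathematical theory of communication}, Bell Syst. Tech. J. {\bf 27}, 379 (1948).

\bibitem{ZBC} L. Zdeborov\'a, S. Backhaus, and M. Chertkov, \emph{Message passing for integrating and assessing renewable generation in a redundant power grid}, arXiv:0909.2358.

\bibitem{BW} M. E. Baran and F. F. Wu, \emph{Network reconfiguration in distribution systems for loss reduction and load balancing}, IEEE Trans. Power Delivery {\bf 4}, 1401 (1989).

\bibitem{PL} Q. Peng and S. H. Low, \emph{Optimal branch exchange for distribution system reconfiguration}, arXiv:1309.0651.

\bibitem{GKMN} S. Gupta, A. Khodabakhsh, H. Mortagy, and E. Nikolova, \emph{Electrical flows over spanning trees}, arXiv:1909.04759.

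\bibitem{WBHK} C. Wallisch, A. Benigni, C. Hartmann, and L. Kellerhals, \emph{Approximability of electrical distribution network reconfiguration for general graphs}, arXiv:2607.07600.

\bibitem{HZ} W. Huang and C. Zhao, \emph{Improved successive branch reduction for stochastic distribution network reconfiguration}, arXiv:2206.00327.

\bibitem{IZN} T. Ito, X. Zhou, and T. Nishizeki, \emph{Partitioning trees of supply and demand}, Int. J. Found. Comput. Sci. {\bf 16}, 803 (2005).

\bibitem{JG} W. C. Jordan and S. C. Graves, \emph{Principles on the benefits of manufacturing process flexibility}, Management Sci. {\bf 41}, 577 (1995).

\bibitem{CZZ} X. Chen, J. Zhang, and Y. Zhou, \emph{Optimal sparse designs for process flexibility via probabilistic expanders}, Oper. Res. {\bf 63}, 1159 (2015).

\bibitem{TX} J. N. Tsitsiklis and K. Xu, \emph{Flexible queueing architectures}, arXiv:1505.07648.

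\bibitem{LNWX} W. Li, X. Niu, Y. Wei, and J. Xu, \emph{Optimality of random regular graphs in sparse network designs}, arXiv:2606.14995.

\bibitem{KKLO} N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, \emph{Probabilistic analysis of optimum partitioning}, J. Appl. Probab. {\bf 23}, 626 (1986).

\bibitem{BCP} C. Borgs, J. Chayes, and B. Pittel, \emph{Phase transition and finite-size scaling for the integer partitioning problem}, Random Struct. Algorithms {\bf 19}, 247 (2001).

\bibitem{BC} B. Bollob\'as and F. R. K. Chung, \emph{The diameter of a cycle plus a random matching}, SIAM J. Discrete Math. {\bf 1}, 328 (1988).

\bibitem{LST} J. K. Lenstra, D. B. Shmoys, and \'E. Tardos, \emph{Approximation algorithms for scheduling unrelated parallel machines}, Math. Program. {\bf 46}, 259 (1990).

\bibitem{KRU} S. Kudekar, T. Richardson, and R. Urbanke, \emph{Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC}, IEEE Trans. Inf. Theory {\bf 57}, 803 (2011).

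\bibitem{HMU} S. H. Hassani, N. Macris, and R. Urbanke, \emph{Threshold saturation in spatially coupled constraint satisfaction problems}, arXiv:1112.6320.

\bibitem{CGHL} P. A. Catlin, J. W. Grossman, A. M. Hobbs, and H.-J. Lai, \emph{Fractional arboricity, strength, and principal partitions in graphs and matroids}, Discrete Appl. Math. {\bf 40}, 285 (1992).

\bibitem{AL} A. Amit and N. Linial, \emph{Random lifts of graphs: edge expansion}, Combin. Probab. Comput. {\bf 15}, 317 (2006).

\bibitem{Num} E. Nummelin, \emph{A splitting technique for Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete {\bf 43}, 309 (1978).

\bibitem{Pet} V. V. Petrov, \emph{Sums of Independent Random Variables} (Springer, 1975), Chapter VII.

\bibitem{RR} V. R\"odl and A. Ruci\'nski, \emph{Rado partition theorem for random subsets of integers}, Proc. London Math. Soc. {\bf 74}, 481 (1997).

\end{thebibliography}

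\end{document}
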